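\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tran}{^{\top}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Xf}{\mathbb{X}_f}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Acl}{A_{\mathrm{cl}}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{A Short Self-Contained Analysis of Model Predictive Control via Scenario Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract --
This note gives a short proof of the theorem of Calafiore and Fagiano on scenario-based model predictive control, with one necessary correction. The assumptions (including uniqueness of the optimizers), the algorithm and the number of scenarios are theirs. As in their proof, probabilities refer to a fresh realization of the uncertainty acting on the plan in force, and the confidence level is attached to each solved program. We prove the underlying scenario bound rather than cite it, without support constraints, Helly's theorem or a classification of programs. The convergence statement then follows in full from one scalar inequality. The constraint statement is false as printed. We prove it when the plan is at most $N-2$ steps old, $N$ being the horizon, and at every age when the terminal conditions hold at the current violation level, as they do at level zero. A deterministic example shows that it can otherwise fail at each age from $N-1$ on.}

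\section{Introduction}\label{S:intro}
A model predictive controller repeatedly solves a finite-horizon optimal control problem (FHOCP) and applies the beginning of the resulting plan. For a linear plant with random parameters and disturbances, Calafiore and Fagiano \cite{CF} impose the constraints on $M$ sampled scenarios, soften them by a slack variable, and adopt a new plan only if its cost has decreased enough. Their main result, Theorem~4.1, concerns this scheme, called MPCS. It asserts that (a) at each step the softened constraints hold with probability at least $p$, and (b) the state either converges to the terminal set, or is steered to the softened terminal set in finite time with probability at least $p$. Their proof combines a case analysis of the algorithm with the scenario bound of Campi and Garatti \cite{CG}.

Most of the difficulty lies in that bound. Its proof in \cite{CG} rests on the Helly-type fact that a feasible convex program in $d$ variables has at most $d$ support constraints \cite{CC}. Fully supported programs are treated by a moment identity, other nondegenerate programs through auxiliary ``ball-solutions,'' and degenerate ones by translating the constraint sets at random and passing to a limit. In \cite{Cal10,Cal26a} the support set is instead padded to a fixed size by means of auxiliary labels; the short abstract treatment in \cite{Cal26a} applies to scenario programs whose support constraints determine the solution. This need not hold for the FHOCP, for instance when the uncertainty is discrete. The bound of \cite{Cal26b} allows degeneracy but has one more binomial term, and that paper shows that a bound on the number of determining constraints does not by itself give the classical result. It also reports an extension of \cite{CG}, by Zhang and Yang, to feasible sets with empty interior. We know that work only through this account, so our comparison does not cover its proof.

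Here we treat all instances of the FHOCP in one way. We add a small random number to the right-hand side of each sampled constraint. Then no point makes more than $d$ constraints active, because a locally Lipschitz image of $\bR^d$ in $\bR^{d+1}$ has volume zero. So the $d$ constraints with the least slack determine the solution, and the moment identity applies to them directly. This observation replaces Helly's theorem, the theory of support constraints, and the separate padding or ball construction. For the receding-horizon scheme, we ask only whether finitely or infinitely many plans are adopted, which removes the analysis of the individual branches of the algorithm.

Several ingredients are borrowed. The moment identity and the idea of perturbing and then passing to a limit are from \cite{CG}. Ranking the scenarios by their values at the optimum was used by Car\`e, Garatti and Campi \cite{CGC} for nondegenerate min-max programs. Perturbing right-hand sides is a classical remedy for degeneracy in linear programming \cite{Ch}. The use of the stored cost as a Lyapunov function is from \cite{CF}. Our contribution is the shorter route through these ideas.

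Statement (a) cannot be proved exactly as printed in the arXiv version of \cite{CF}, to which we refer throughout. The terminal assumption there concerns the exact terminal set, whereas a plan with positive slack only reaches a larger set. We prove (a) when the plan is at most $N-2$ steps old or the terminal assumption holds at the current slack. Section~\ref{S:examples} shows that this proviso cannot be dropped at any of the remaining ages. It also explains why we keep two conventions of the original proof: probabilities are taken over a fresh uncertainty, and confidence is counted per solved program.

\section{Problem formulation}\label{S:problem}
We use the setting of \cite{CF}. The plant and its input are
\[
x_{t+1}=A(\theta)x_t+B(\theta)u_t+B_\gamma(\theta)\gamma_t,\qquad u_t=K_fx_t+v_t,
\]
with $x_t\in\bR^n$ and $u_t\in\bR^m$. The gain $K_f$ is given and the correction $v_t$ is chosen by the controller. With $\Acl=A+BK_f$,
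\begin{equation}\label{E:model}
x_{t+1}=\Acl(\theta)x_t+B(\theta)v_t+B_\gamma(\theta)\gamma_t .
\end{equation}

\begin{assumption}[Uncertainty]\label{A:unc}
The parameter $\theta\in\Theta$ is random. The disturbances $\gamma_t\in\Gamma$ are i.i.d.\ and independent of $\theta$. The set $\Gamma$ and the set of system matrices are bounded.
\end{assumption}

\begin{assumption}[Stabilizability]\label{A:stab}
Every pair $(A(\theta),B(\theta))$ is stabilizable.
\end{assumption}

\begin{assumption}[Constraints]\label{A:constr}
The constraints are $f_X(x,\theta)\le0$ and $f_U(u,\theta)\le0$, with $f_X,f_U$ finite and convex in their first argument. Both constraint sets have the origin as an interior point.
\end{assumption}

\begin{assumption}[Terminal conditions]\label{A:term}
The terminal set $\Xf=\{x:f_{X_f}(x)\le0\}$ is nonempty, with $f_{X_f}$ finite and convex. For $q=0$ and all $x\in\bR^n$, $\theta\in\Theta$, $\gamma\in\Gamma$,
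\begin{equation}\label{E:term}
f_{X_f}(x)\le q\ \Longrightarrow\
\begin{cases}
f_{X_f}(\Acl(\theta)x+B_\gamma(\theta)\gamma)\le q,\\
f_X(x,\theta)\le q,\quad f_U(K_fx,\theta)\le q.
\end{cases}
\end{equation}
\end{assumption}

We have replaced each vector-valued constraint function of \cite{CF} by its largest entry, which changes none of the constraints. We call a level $q\ge0$ \emph{admissible} if \eqref{E:term} holds for it; thus $0$ is always admissible. We write $D(x)$ for the distance from $x$ to $\Xf$ in a fixed norm, $\prob$ for the law of a scenario $\delta=(\theta,\gamma_0,\gamma_1,\ldots)$, and $\Pr$ for probability over all random draws. All data are understood to be measurable in $\theta$.

\section{The sampled finite-horizon problem}\label{S:FHOCP}
Fix a horizon $N\ge1$, a matrix $\Lambda\succ0$ and a weight $\alpha>0$. A \emph{plan} is a sequence $\calV=(v_0,\ldots,v_{N-1})$, continued by $v_j=0$ for $j\ge N$. Given a state $x$ and a scenario $\delta$, let $\hat x_j$ be the trajectory of \eqref{E:model} from $\hat x_0=x$ under this plan, and let $\hat u_j=K_f\hat x_j+v_j$. The cost and the largest constraint value are
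\begin{align*}
J&=\sum_{j=0}^{N-1}\bigl(D(\hat x_j)+v_j\tran\Lambda v_j\bigr),\\
g&=\max\Bigl\{\max_{1\le j<N}f_X(\hat x_j,\theta),\ \max_{0\le j<N}f_U(\hat u_j,\theta),\ f_{X_f}(\hat x_N)\Bigr\}.
\end{align*}
For $s=(\calV,z,q)\in\bR^d$, where $d=mN+2$, put
\[
c\tran s=z+\alpha q,\qquad h(s,x,\delta)=\max\{J-z,\ g-q,\ -q\}.
\]
The predictions are affine in $\calV$, so $h$ is finite and convex in $s$. For independent scenarios $\omega=(\delta_1,\ldots,\delta_M)$, the FHOCP is
\[
\calP(x,\omega):\qquad \min_s\ c\tran s\quad\text{subject to}\quad h(s,x,\delta_i)\le0,\quad i=1,\ldots,M.
\]
It is feasible, since $z$ and $q$ may be taken large. As in \cite{CF}, we assume throughout that it has a unique solution $s^*$.

\subsection{Reliability of the sampled problem}
The \emph{reliability} of the solution is $R(x,\omega)=\prob\{\delta:h(s^*,x,\delta)\le0\}$. Let
\[
\Phi(p,d,M)=\sum_{j=0}^{d-1}\binom Mj(1-p)^jp^{M-j}.
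\]
The following is the bound of \cite{CG} for the FHOCP.

\begin{theorem}[Scenario bound]\label{T:scenario}
Let $x\in\bR^n$, $p\in(0,1)$ and $M\ge d$, and let $\calP(x,\omega)$ have a unique solution for every $\omega$. Then
\[
\Pr\{R(x,\omega)\ge p\}\ge1-\Phi(p,d,M).
\]
\end{theorem}

\begin{proof}
\textbf{Preliminaries.}
We omit $x$ and write $[k]=\{1,\ldots,k\}$. Take scenarios $\delta_0,\delta_1,\ldots$ and uniform variables $w_0,w_1,\ldots$ on $[0,1]$, all independent. Fix $\eta\in(0,1]$ and set
\[
H_i(s)=h(s,\delta_i)-\eta w_i .
\]
For a finite set $I$ of positive integers, let $s_I$ minimize $c\tran s+\eta\|s\|_2^2$ subject to $H_i(s)\le0$, $i\in I$. This program is feasible and strongly convex, so $s_I$ exists and is unique. When $|I|=d$, put $\ell_I=\min_{i\in I}H_i(s_I)\le0$, and say that $I\subseteq[k]$ \emph{leads} $[k]$ if
\[
H_j(s_I)<\ell_I\qquad\text{for all }j\in[k]\setminus I .
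\]

\textbf{I. For each $k\ge d$, almost surely exactly one set leads $[k]$.}
Almost surely, no point $s$ solves $d+1$ of the equations $H_i(s)=0$. Indeed, given the scenarios, these equations place $d+1$ of the $w_i$ in the image of a map $s\mapsto(h(s,\delta_i)/\eta)_i$ from $\bR^d$ to $\bR^{d+1}$. Finite convex functions are locally Lipschitz, so this image has volume zero. Also, almost surely $H_j(s_I)\ne\ell_I$ whenever $j\notin I$, since $w_j$ is independent of $(\delta_j,s_I,\ell_I)$.

Let $I$ index $d$ largest values among $H_1(s_{[k]}),\ldots,H_k(s_{[k]})$. These values are nonpositive and at most $d$ of them vanish, so $I$ contains all active constraints. Deleting inactive constraints leaves $s_{[k]}$ locally optimal, hence optimal by convexity. Thus $s_I=s_{[k]}$. For $j\in[k]\setminus I$ we get $H_j(s_I)\le\ell_I$, and equality has been excluded, so $I$ leads. Conversely, if $I$ leads, then $s_I$ satisfies all $k$ constraints and so equals $s_{[k]}$. The values $H_i(s_{[k]})$ with $i\in I$ then strictly exceed all the others, which determines $I$.

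\textbf{II. Counting.}
For $|I|=d$, let
\[
\rho_I=\Pr\{H_0(s_I)<\ell_I\mid(\delta_i,w_i)_{i\in I}\}.
\]
All the $\rho_I$ have the same law $\mu$ on $[0,1]$. Given the draws indexed by $I$, the set $I$ leads $[k]$ with probability $\rho_I^{k-d}$. Summing over $I$ and using step~I,
\[
\binom kd\int r^{k-d}\,\mu(\mathrm{d}r)=1\qquad(k\ge d).
\]
By the beta integral, the density $d(1-r)^{d-1}$ has the same moments. Polynomials are dense in $C[0,1]$, so it is the density of $\mu$. If $I^*$ is the set that leads $[M]$, the same summation gives
\[
\Pr\{\rho_{I^*}<p\}=d\binom Md\int_0^p r^{M-d}(1-r)^{d-1}\,\mathrm{d}r=\Phi(p,d,M).
\]
For the last equality, note that $\Phi$ vanishes at $p=0$ and that its derivative in $p$ telescopes to $d\binom Md p^{M-d}(1-p)^{d-1}$.

Write $s^\eta=s_{[M]}=s_{I^*}$ and $R_\eta=\prob\{\delta:h(s^\eta,\delta)\le\eta\}$. Since $\ell_{I^*}\le0$ and $w_0\le1$, we have $R_\eta\ge\rho_{I^*}$. Therefore
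\begin{equation}\label{E:eta}
\Pr\{R_\eta\ge p\}\ge1-\Phi(p,d,M).
\end{equation}

\textbf{III. Removing the perturbation.}
Keep the draws fixed and let $\eta$ run through $1,\frac12,\frac13,\ldots$. The point $s^*$ is feasible for the perturbed program, so
\[
c\tran s^\eta\le c\tran s^*+\eta\|s^*\|_2^2,\qquad\text{while}\quad h(s^\eta,\delta_i)\le\eta\quad(i\in[M]).
\]
At $s^\eta$ these inequalities bound $z+\alpha q$ above and give $z\ge\sum_jv_j\tran\Lambda v_j-1$ and $q\ge-1$. Hence the sequence $s^\eta$ is bounded. They also show that each cluster point solves $\calP(x,\omega)$, so $s^\eta\to s^*$.

If $h(s^*,\delta)>0$, then $h(s^\eta,\delta)>\eta$ for all small $\eta$. By Fatou's lemma, $\limsup R_\eta\le R$. Thus $R\ge p$ whenever $R_\eta\ge p$ for infinitely many $\eta$, and by \eqref{E:eta} this has probability at least $1-\Phi(p,d,M)$.
\end{proof}

\section{The receding-horizon scheme}\label{S:MPC}
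We restate Algorithm~4.1 of \cite{CF}, with its cases 3.a and 3.b written as one. Put $D_t=D(x_t)$.

\begin{algorithm}[MPCS]\label{Alg}
Choose $p,\beta\in(0,1)$, $\varepsilon\in(0,1]$ and $M$ with $\Phi(p,d,M)\le\beta$. At each time $t\ge0$:
\begin{enumerate}
\item Draw $M$ scenarios $\omega_t$, independently of the plant and of earlier draws. Compute the solution $s_t^*=(\calV_t^*,z_t^*,q_t^*)$ of $\calP(x_t,\omega_t)$.
\item If $t=0$ or $z_t^*\le z_{t-1}-\varepsilon D_{t-1}$, \emph{adopt} it: set $(\calV_t,z_t,q_t)=s_t^*$.
\item Otherwise, obtain $\calV_t$ from $\calV_{t-1}$ by deleting the first entry and appending $0$, and set $q_t=q_{t-1}$. With $\tilde z_t=\max\{0,z_{t-1}-D_{t-1}\}$, set $z_t=\tilde z_t$ if $\tilde z_t\ge D_t$, and $z_t=0$ if not.
\item Apply $u_t=K_fx_t+v_{0|t}$, where $v_{0|t}$ is the first entry of $\calV_t$.
\end{enumerate}
\end{algorithm}

Let $\tau(t)$ be the last adoption time not after $t$. We call $t-\tau(t)$ the \emph{age} of the plan in force. Let $x_{j|\tau}(\delta)$ and $u_{j|\tau}(\delta)$, $j\ge0$, be the states and inputs produced from $x_\tau$ by the plan $\calV_\tau^*$ under the scenario $\delta$. Finally, let
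\[
G_\tau=\{R(x_\tau,\omega_\tau)\ge p\}.
\]

\begin{remark}[Meaning of the probabilities]\label{R:meaning}
The proof in \cite{CF} evaluates a plan on a fresh $\delta$, starting from the state at which the plan was computed. Its ``practical certainty'' is the convention, set out in \cite[Remark~3.3]{CF}, of treating each event $G_\tau$ as certain because its probability is at least $1-\beta$. We keep both meanings, and name the event on which each conclusion holds.
\end{remark}

\begin{theorem}[Guarantees of MPCS]\label{T:main}
Let Assumptions~\ref{A:unc}--\ref{A:term} hold, let every FHOCP have a unique solution, and run Algorithm~\ref{Alg}. Then $\Pr(G_\tau)\ge1-\beta$ for each fixed $\tau$, and the following hold.

\smallskip\noindent
\textbf{(a)} Let $t\ge0$, $\tau=\tau(t)$ and $k=t-\tau$. Suppose that $k\le N-2$ or that $q_t$ is admissible (for instance, $q_t=0$). Then, on $G_\tau$,
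\[
\prob\bigl\{\delta:\ f_X(x_{k+1|\tau}(\delta),\theta)\le q_t,\ \ f_U(u_{k|\tau}(\delta),\theta)\le q_t\bigr\}\ge p .
\]
\textbf{(b)} Either \textbf{(i)} $D_t\to0$, and indeed $\sum_tD_t<\infty$, or \textbf{(ii)} there is a last adoption time $t^*$. In case (ii), the applied corrections $v_{0|t^*},\ldots,v_{0|t^*+N-1}$ form the plan $\calV^*_{t^*}$ and, on $G_{t^*}$,
\[
\prob\bigl\{\delta:\ f_{X_f}(x_{N|t^*}(\delta))\le q_{t^*}\bigr\}\ge p .
\]
\end{theorem}

In (ii) the last correction acts at time $t^*+N-1$ and produces the state at time $t^*+N$. The statement in \cite{CF} names the first of these times, and its proof the second.

\begin{proof}
\textbf{Preliminaries.}
We have $M\ge d$, since otherwise $\Phi(p,d,M)=1$. As $\omega_\tau$ is independent of $x_\tau$, Theorem~\ref{T:scenario} applied conditionally on $x_\tau$ gives $\Pr(G_\tau)\ge1-\beta$. From an adoption time $\tau$ until the next one, the algorithm applies the successive entries of $\calV_\tau^*$, followed by zeros, and keeps $q_t=q_\tau^*$.

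\textbf{Proof of statement (a).}
It suffices to check both inequalities for every $\delta$ with $h(s_\tau^*,x_\tau,\delta)\le0$. By the definition of $h$, the states with index $1\le j<N$ and the inputs with index $0\le j<N$ satisfy their constraints at level $q_t$. This covers $k\le N-2$. Moreover, $f_{X_f}(x_{N|\tau}(\delta))\le q_t$, and the corrections vanish for $j\ge N$. If $q_t$ is admissible, induction with \eqref{E:term} gives both constraints for all $j\ge N$ as well.

\textbf{Proof of statement (b).}
If there is a last adoption time $t^*$, its plan is applied to the end, and (ii) follows from the terminal constraint in $h$. Suppose then that infinitely many plans are adopted. Since $\varepsilon\le1$, steps 2 and 3 both give
\begin{equation}\label{E:descent}
0\le z_t\le\max\{0,\ z_{t-1}-\varepsilon D_{t-1}\}\qquad(t\ge1).
\end{equation}
If $z_t>0$ for all $t$, summing gives $\varepsilon\sum_tD_t\le z_0$. Otherwise, \eqref{E:descent} shows that $z_t=0$ from some time on. Every plan adopted after that time has $J=0$, so it is the zero plan and starts in $\Xf$. From the first such adoption on, all corrections vanish, and the state stays in $\Xf$ by Assumption~\ref{A:term}. In both cases (i) holds.
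\end{proof}

\begin{remark}[Simultaneous confidence]
By the union bound, $G_0,\ldots,G_T$ hold together with probability at least $1-(T+1)\beta$. The proof does not need $M$ to be constant. If $M_t$ scenarios are drawn at time $t$, with $\Phi(p,d,M_t)\le\beta/((t+1)(t+2))$, then all the $G_t$ hold together with probability at least $1-\beta$.
\end{remark}

\begin{remark}[Stabilizing terminal gain]
If $\Acl(\theta)$ is Schur stable for the plant's parameter, then $D_t\to0$ in case (ii) too. Indeed, the corrections vanish from time $T=t^*+N$ on. A trajectory started at $y\in\Xf$ at time $T$, under the same disturbances, stays in $\Xf$. Hence $D_{T+j}\le\|\Acl(\theta)^j(x_T-y)\|\to0$.
\end{remark}

\section{Examples}\label{S:examples}
The following examples explain the form of Theorem~\ref{T:main} and are not used in its proof. In each of them $m=1$, $B=0$, $B_\gamma=0$, $K_f=0$, $f_U(u)=|u|-1$, and $A(\theta)$ is nilpotent. Assumptions~\ref{A:unc}--\ref{A:term} hold by inspection. The FHOCP has a unique solution: $\calV^*=0$, with $z^*$ the largest sampled value of $J$ and $q^*$ the largest sampled value of $\max\{0,g\}$. We write $S$ for the shift on $\bR^{L+1}$, given on the standard basis by $Se_j=e_{j+1}$ for $0\le j<L$ and $Se_L=0$.

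\begin{example}[Statement (a) is false without the proviso]
Fix any $N\ge1$ and any age $k\ge N-1$, and let $L=k+1$. Take the Euclidean norm and
\[
A=S,\quad f_{X_f}(x)=\|x\|_2-1,\quad f_X(x)=2(|e_L\tran x|-1),\quad x_0=2e_0 .
\]
Then $x_t=2e_t$ and $D_t=1$ for $t\le L$, so $z_0=N$ and $q_0=1$. By induction, no plan is adopted at times $1\le t\le k$, because
\[
z_t^*=\min\{N,L-t+1\}\ \ge\ \max\{0,N-t+1\}=z_{t-1}.
\]
Thus at time $k$ the plan has age $k$ and $q_k=1$, while $f_X(x_{k+1})=2$. Nothing here is random, so \cite[Theorem~4.1(a)]{CF} fails however its probabilities are read.
\end{example}

\begin{example}[The uncertainty must be fresh]
Let $N=3$, and let $\theta$ be uniform on the unit circle. For $x=(a,b,y)\in\bR\times\bR^2\times\bR^2$, with the Euclidean norm, take
\[
A(\theta)x=(0,a\theta,b),\quad f_{X_f}(x)=\|x\|_2-1,\quad f_X(x,\theta)=\theta\tran y-1 .
\]
Every level is admissible. From $x_0=(2,0,0)$ the plant moves to $x_1=(0,2\theta,0)$ and $x_2=(0,0,2\theta)$. We have $z_0=3$ and $z_1^*=2$, so the plan of time $1$ is adopted. If $\theta_1,\ldots,\theta_M$ are the parameters sampled at that time, then almost surely
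\[
q_1=\max\bigl\{0,\ \max_i2\theta_i\tran\theta-1\bigr\}<1=f_X(x_2,\theta).
\]
So the fresh parameter in (a) cannot be replaced by the plant's own, on which the current state already depends.
\end{example}

\begin{example}[Confidence is per solved program]
Let $N=2$, $p>1/2$ and $L\ge3$, and let $\theta$ be uniform on $\{0,1\}$. For $x=(y,a)\in\bR^{L+1}\times\bR$, with the $\ell_1$ norm, take
\[
A(\theta)x=(Sy,\ \theta L\,\mathbf 1\tran y),\quad f_X(x)=|a|-L,\quad f_{X_f}(x)=\max\{\|y\|_1-1,\ |a|-L\},
\]
and $x_0=(2e_0,0)$. Suppose that the plant has $\theta=0$, so that $x_t=(2e_t,0)$ and $D_t=1$ for $t\le L$. At times $t\le L-2$, we have $(z_t^*,q_t^*)=(2,1)$ if all sampled parameters are $0$, and $(z_t^*,q_t^*)=(L+2,L)$ otherwise. A solution of the first kind has reliability $1/2$. It is adopted when it first appears, since then either $t=0$ or $z_{t-1}=L+3-t\ge3$. A solution of the second kind is never adopted after time $0$. Hence $G_{\tau(L-2)}$ fails with probability at least
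\[
\tfrac12\bigl(1-(1-2^{-M})^{L-1}\bigr),
\]
which tends to $1/2$ as $L\to\infty$ with $M$ fixed. The bound $\Pr(G_\tau)\ge1-\beta$ for fixed $\tau$ therefore does not pass to the time $\tau(t)$ selected by the algorithm.
\end{example}

\begin{thebibliography}{9}

\bibitem{CF}
G.~C. Calafiore and L.~Fagiano, ``Robust model predictive control via scenario optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~58, no.~1, pp.~219--224, 2013. Preprint arXiv:1206.0038, 2012.

\bibitem{CG}
M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM Journal on Optimization}, vol.~19, no.~3, pp.~1211--1230, 2008.

\bibitem{CC}
G.~C. Calafiore and M.~C. Campi, ``Uncertain convex programs: randomized solutions and confidence levels,'' \emph{Mathematical Programming}, vol.~102, no.~1, pp.~25--46, 2005.

\bibitem{Cal10}
G.~C. Calafiore, ``Random convex programs,'' \emph{SIAM Journal on Optimization}, vol.~20, no.~6, pp.~3427--3464, 2010.

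\bibitem{Cal26a}
G.~C. Calafiore, ``Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification,'' arXiv:2609.01355, 2026.

\bibitem{Cal26b}
G.~C. Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351, 2026.

\bibitem{CGC}
A.~Car\`e, S.~Garatti, and M.~C. Campi, ``Scenario min-max optimization and the risk of empirical costs,'' \emph{SIAM Journal on Optimization}, vol.~25, no.~4, pp.~2061--2080, 2015.

\bibitem{Ch}
A.~Charnes, ``Optimality and degeneracy in linear programming,'' \emph{Econometrica}, vol.~20, no.~2, pp.~160--170, 1952.

\end{thebibliography}
\end{document}
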